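\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\sign}{sign}
\title{Why Does the Record Learn?\\A Short Proof of the Kovalenko--Lukyanov Learning Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kovalenko and Lukyanov (2026) study an archive of binary decisions that only paying customers can read or extend. Their main theorem says that the archive learns the state when it keeps each customer's choices before and after access, and each choice has a positive chance of being implemented. The theorem assumes symmetric signals with a continuous density, a symmetric initial record that is informative but not conclusive, and either a fixed nonprohibitive effective fee or pooled myopic pricing. This paper gives a simpler, self-contained proof under the same assumptions. We follow the square root of the archive's odds on the false state. By the Cauchy--Schwarz inequality, every new customer reduces its expectation by at least a fixed proportion. That one estimate gives both almost-sure learning and the exponential error bound, which it improves by at least a factor of two. No concentration inequality or martingale limit theorem is used.
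\end{abstract}

\section{Introduction}\label{sec:intro}

A long list of past decisions need not contain much information. If each person on the list read it before deciding, most of the entries may repeat the first few. Charging for the list makes repetition more likely, because the people who pay are those with little evidence of their own.

Consider a service that responds by asking each customer to decide twice, once before reading the list and once after. A lottery selects the decision that counts, and both are added to the list. \citet{kl2026} show that this rule restores complete learning in a symmetric binary model, under either of two pricing policies. Their Theorem~1 also bounds the archive's error exponentially in the number of customers, whether or not private beliefs are bounded.

Their proof reaches the Bayesian reader indirectly. After bounding participation from below, it shows that the preliminary choices are conditionally independent and applies the inequality of \citet{hoeffding1963} to their majority vote. This bounds the Bayes error. A second argument then shows that the posterior converges as a martingale, that its limit is zero or one, and that the limit is the correct endpoint.

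This paper works with the reader's own odds. Let $W_n$ be the square root of the odds that the archive assigns to the false state after $n$ customers. Whatever has been recorded so far, the next customer multiplies $W_n$ by a factor whose mean is at most a constant $\lambda<1$. Hence $\E W_n\leq\lambda^n$. The Bayes error is at most half of this expectation. The expectations are also summable, so $W_n\to0$ almost surely, and that is complete learning (Theorem~\ref{thm:learning}).

The economic part of the proof is short as well. One formula displays all the properties of the value of access that we need (Lemma~\ref{lem:value}), and one revenue comparison covers both pricing policies (Proposition~\ref{prop:entry}). We prove both from the primitives and assume no result of the original paper.

\subsection{Relation to the literature}

The model belongs to the literature on observational learning that follows \citet{bhw1992} and \citet{smith2000}. \citet{song2016} lets individuals pay to observe predecessors after receiving their signals. \citet{sato2025} study a seller of history whose customers purchase before receiving them.

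The closest work is \citet{kl2026}, which contains the only earlier proof of the theorem known to us. The model and the theorem are theirs. We also keep their incentive argument, their use of symmetry, and their observations that a revenue floor forces a demand floor and that a customer can imitate the archive. Their separate nonlearning theorem, for archives of post-access choices alone, is not treated here.

The statistical tools are classical. Describing a binary experiment through its tests is familiar from the comparison of experiments \citep{blackwell1953}. The number $\E W_n$ is the Hellinger affinity, or \citet{bhattacharyya1943} coefficient, of the archive's two conditional laws. \citet{kakutani1948} uses products of affinities to separate product measures, and \citet{kailath1967} discusses the associated bound on Bayes error. Conditional versions for dependent observations appear in \citet{liese1987}, and \citet{walker2004} proves Bayesian consistency through square roots of likelihood ratios. In social learning, \citet{zhao2026} uses affinities to characterize learning from garbled histories. Our contribution is to apply this method to the recorded pairs of choices, where it replaces both probabilistic stages of the original proof.

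Section~\ref{sec:model} sets out the model and the value of access. Section~\ref{sec:learning} states the entry and learning results. Section~\ref{sec:compare} compares the two proofs, and Section~\ref{sec:conclusion} closes the paper. The appendix contains the complete argument.

\section{The environment and the value of access}\label{sec:model}

\subsection{Signals and the archive}

The state $\theta\in\{-1,+1\}$ has a uniform prior, and $\Pp_\theta$ denotes probability conditional on it. Individuals arrive one at a time, each with a private log-likelihood ratio $X$. Given $\theta$, their signals are independent of one another and of the initial archive, with densities satisfying
\begin{equation}
 f_+(x)=e^xf_-(x),\qquad f_+(x)=f_-(-x).
 \label{eq:signals}
\end{equation}
The densities are continuous and positive on $(-\bar x,\bar x)$ and vanish elsewhere. We allow any $0<\bar x\leq\infty$, so private beliefs may be bounded or unbounded.

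Write $\sigma(x)=1/(1+e^{-x})$. By \eqref{eq:signals}, $|X|$ has the same law in both states, and given $|X|=t$ the sign of $X$ equals $\theta$ with probability $\sigma(t)$. For $b>0$ we may therefore define, independently of $\theta$,
\begin{equation}
 D(b)=\Pp_\theta(|X|\leq b),\qquad
 q_b=\Pp_\theta(\sign X=\theta\mid |X|\leq b)=\E[\sigma(|X|)\mid |X|\leq b].
 \label{eq:Dq}
\end{equation}
Here $D(b)>0$, and $D(b)\to0$ as $b\to0$. Since $\sigma$ is increasing, $q_b$ exceeds $1/2$ and is nondecreasing in $b$.

Buyers of access are called members. The archive after $n$ members is $\HH_n$. Its posterior and log odds are
\[
 \pi_n=\Pp(\theta=+1\mid\HH_n),\qquad L_n=\log\frac{\pi_n}{1-\pi_n}.
\]
Retention is full: $\HH_{n+1}$ consists of $\HH_n$ and the next member's record. An archive is \emph{symmetric} if reflecting its contents, that is, reversing every direction in it, exchanges its two conditional laws. Reflection then changes the sign of its log odds.

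\subsection{Two choices and two pricing policies}\label{sec:rule}

An individual earns one if her implemented action equals $\theta$ and zero otherwise, less any fee. She cares about nothing else. On arrival she sees $X$, the size $n$, a fee $c_n$ and a prescribed probability $\varepsilon_n\in(0,1)$. She knows the rules but cannot see the archive's contents.

If she declines, she acts on her signal, is right with probability $\sigma(|X|)$, and leaves no record. If she buys, she commits to a preliminary choice $B$, reads $\HH_n$, and makes a revised choice $A$. Neither the fee nor what she reads depends on $B$. The ordered pair $(B,A)$ is then recorded. An independent lottery implements $B$ with probability $\varepsilon_n$ and otherwise implements $A$. Lottery outcomes and payoffs stay hidden while the archive is being collected.

Let $V_n(x)$ be the amount by which reading $\HH_n$ raises the best attainable accuracy of an individual with signal $x$. Call $p_n=c_n/(1-\varepsilon_n)$ the effective fee, and put
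\[
 R_n(p)=p\,\Pp(V_n(X)\geq p).
\]
Under a \emph{fixed effective fee}, $p_n=p_0\in(0,V_0(0))$ for all $n$. Under \emph{pooled myopic pricing}, $p_n$ maximizes $R_n$ on $[0,1/2]$, with a deterministic rule for ties.\footnote{A maximizer exists. The function $p\mapsto\Pp(V_n(X)\geq p)$ is nonincreasing and left-continuous, so $R_n$ is upper semicontinuous on a compact interval.} In both cases the fee is deterministic, since it depends at most on the law of the archive.

\subsection{When a reader changes her mind}

\begin{lemma}\label{lem:value}
If $\HH_0$ and $\HH_n$ are symmetric, then
\begin{equation}
 V_n(x)=\sigma(-|x|)\,\sup_E\bigl\{\Pp_-(E)-e^{|x|}\Pp_+(E)\bigr\},
 \label{eq:value}
\end{equation}
where $E$ ranges over events determined by $\HH_n$. Hence $V_n$ is a continuous nonincreasing function of $|x|$, strictly decreasing where positive, and
\[
 V_0(x)\leq V_n(x)\leq\sigma(-|x|)\leq1/2.
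\]
\end{lemma}

For a reader with a positive signal, $E$ is the set of archives at which she switches to the negative action. Switching helps in one state and hurts in the other. A stronger signal puts more weight on the harm, while a longer archive offers more events to choose from.

\section{Learning from the recorded pairs}\label{sec:learning}

\subsection{Why entry does not dry up}

\begin{proposition}\label{prop:entry}
Let $\HH_0$ be symmetric with $V_0(0)>0$. Under either pricing policy, there are deterministic cutoffs $b_n\leq\bar x$ with $b_{\min}=\inf_n b_n>0$ such that the following hold almost surely at every size $n$.
\begin{enumerate}
\item[(i)] An individual buys exactly when $|X|\leq b_n$. She then chooses $B=\sign X$ and $A=\sign(X+L_n)$.
\item[(ii)] The next member appears after finitely many arrivals. Given $(\theta,\HH_n)$, her signal has density $f_\theta/D(b_n)$ on $[-b_n,b_n]$.
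\end{enumerate}
\end{proposition}

The archive never loses value, so neither policy earns less effective revenue than it did at the start. As the effective fee is at most $1/2$, a fixed share of arrivals must keep buying. Each preliminary choice therefore has accuracy at least $q_{b_{\min}}>1/2$, given the state and the existing archive.

\subsection{The odds on the false state}

Let $e_n=\E[\min\{\pi_n,1-\pi_n\}]$ be the archive's ex ante Bayes error. Let $e_{A,n}$ be the error probability of the revised choice made by the member who reads $\HH_n$.

\begin{theorem}\label{thm:learning}
In the model of Section~\ref{sec:model}, with bounded or unbounded private beliefs, let $\HH_0$ be symmetric, with $L_0$ finite almost surely and $V_0(0)>0$. Under either pricing policy, the deterministic number $b_{\min}=\inf_n b_n$ is positive. Almost surely there are infinitely many members, and
\begin{equation}
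 \pi_n\longrightarrow\ind\{\theta=+1\}.
 \label{eq:learning}
\end{equation}
With $q_{\min}=q_{b_{\min}}$ and $\lambda=2\sqrt{q_{\min}(1-q_{\min})}<1$,
\begin{equation}
 e_{A,n}\leq e_n\leq\tfrac12\lambda^n\leq\tfrac12\exp\{-2n(q_{\min}-1/2)^2\}
 \quad\text{for every }n.
 \label{eq:error}
\end{equation}
In particular, the revised-choice error tends to zero.
\end{theorem}

This contains every assertion of Theorem~1 in \citet{kl2026}, whose error bound is the last expression in \eqref{eq:error} without the factor $1/2$. Because $q_b$ is nondecreasing, \eqref{eq:error} remains true when $b_{\min}$ is replaced by any other positive lower bound on the cutoffs, including the ones they use.

The proof follows
\begin{equation}
 W_n=e^{-\theta L_n/2},
 \label{eq:W}
\end{equation}
the square root of the odds on the false state. Suppose for a moment that the next member recorded only a preliminary choice of accuracy $q$. A correct choice would multiply $W_n$ by $\sqrt{(1-q)/q}$, and a mistaken one by the reciprocal. The mean multiplier would be
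\[
 q\sqrt{\frac{1-q}{q}}+(1-q)\sqrt{\frac{q}{1-q}}=2\sqrt{q(1-q)}.
\]
The revised choice splits each of these two outcomes further, in a way that depends on the history. By the Cauchy--Schwarz inequality, splitting an outcome cannot raise the mean multiplier. We therefore never need to compute what the revised choice reveals.

\section{What the argument saves}\label{sec:compare}

Table~\ref{tab:compare} sets the two proofs side by side. The main saving is in the last two rows, where one estimate does the work of two separate arguments. That estimate is conditional on the history, so no auxiliary estimator built from independent reports is needed. Moreover, $W_n$ is defined relative to the true state. Once it tends to zero, there is no limit left to identify.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs}
\label{tab:compare}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.19\textwidth}>{\raggedright\arraybackslash}p{0.43\textwidth}>{\raggedright\arraybackslash}p{0.28\textwidth}}
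\toprule
Step & \citet{kl2026} & This paper\\
\midrule
Value of access & Integral against the law of the log odds; dominated convergence & Inspection of \eqref{eq:value}\\[3pt]
Cutoff bound & One argument for each policy & The single chain \eqref{eq:revenue}\\[3pt]
Error bound & Independence of preliminary choices; majority vote; Hoeffding's inequality & Cauchy--Schwarz on two terms, giving $\E W_n\leq\lambda^n$\\[3pt]
Almost-sure learning & Martingale convergence; bounded convergence; identification and calibration of the limiting posterior & Summing the same bound\\
\bottomrule
\end{tabular}
\end{table}

The multiplier also shows what the preliminary choice contributes. When $|L_n|\geq b_n$, the revised choice simply copies the archive. Recorded alone, it would leave $W_n$ unchanged. Recording $B$ keeps the mean multiplier at or below $\lambda$ at these histories too.

\section{Conclusion}\label{sec:conclusion}

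In the symmetric model with recorded preliminary choices, the learning theorem rests on two inequalities. The first says that effective revenue stays at or above its initial level under either pricing policy, which keeps preliminary choices uniformly informative. The second says that each recorded pair shrinks the expected square root of the odds on the false state. Iterating the second bounds the error, and summing the result gives complete learning.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The value of access and the entry bound}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Reflection gives $V_n(-x)=V_n(x)$, so take $x\geq0$. A decision rule is an event $E$, determined by the archive, on which the reader chooses $-1$. Given $X=x$, its accuracy is
\[
 \sigma(x)[1-\Pp_+(E)]+\sigma(-x)\Pp_-(E)
 =\sigma(x)+\sigma(-x)\bigl[\Pp_-(E)-e^x\Pp_+(E)\bigr].
\]
Optimizing over $E$ gives \eqref{eq:value}. The supremum lies in $[0,1]$, is nonincreasing and $1$-Lipschitz in $e^x$, and can only increase when more events are available. The factor $\sigma(-x)$ is continuous and strictly decreasing. The stated properties follow.
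\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entry}]
Since $V_0$ is continuous, $R_0(p)>0$ for $0<p<V_0(0)$. Thus $R_0(p_0)>0$ under either policy. We argue by induction. Suppose that size $n$ is reached almost surely, that $\HH_n$ is symmetric, and that the waiting times so far are independent of $(\theta,\HH_n)$. This holds at $n=0$.

A buyer maximizes the expectation of $\varepsilon_n\ind\{B=\theta\}+(1-\varepsilon_n)\ind\{A=\theta\}$, and can do so term by term. Her log odds are $X$ before access and $X+L_n$ afterward, and both are nonzero almost surely. This gives the choices in (i). Her gain from buying is
\[
 (1-\varepsilon_n)V_n(X)-c_n=(1-\varepsilon_n)[V_n(X)-p_n].
\]
Under either policy,
\begin{equation}
 \tfrac12\Pp(V_n(X)\geq p_n)\geq R_n(p_n)\geq R_n(p_0)\geq R_0(p_0)>0.
 \label{eq:revenue}
\end{equation}
The first inequality uses $p_n\leq1/2$. The second holds because $p_n$ equals $p_0$ or maximizes $R_n$. The third uses $V_n\geq V_0$. In particular $p_n>0$ and demand is positive. By Lemma~\ref{lem:value}, the buyers form an interval $|X|\leq b_n$, with indifference possible only at its endpoints; we cap $b_n$ at $\bar x$. This proves (i), and \eqref{eq:revenue} gives $D(b_n)\geq2R_0(p_0)$.

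Given $\theta$ and the past, the probability that the next member is the $k$th new arrival and has a signal in $C\subset[-b_n,b_n]$ is
\[
 [1-D(b_n)]^{k-1}\int_C f_\theta(x)\,dx.
\]
Summing over $k$ proves (ii). The product form shows that the wait is independent of the state, the past and the member's signal, so it carries no information. Finally, reversing $\theta$, reflecting $\HH_n$ and negating the member's signal preserves their joint law and reverses both $B$ and $A$. Hence $\HH_{n+1}$ is symmetric, and the induction is complete.

Since $D(b_n)\geq2R_0(p_0)$ for all $n$ and $D(b)\to0$ as $b\to0$, we have $\inf_n b_n>0$.
\end{proof}

\subsection{Contraction and learning}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Proposition~\ref{prop:entry} gives $b_{\min}>0$ and infinitely many members. Let $g_\theta(u,v)$ be the probability, given $(\theta,\HH_n)$, that the next recorded pair is $(u,v)$. By \eqref{eq:signals}, $g_+$ and $g_-$ vanish on the same pairs. Bayes' rule gives
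\[
 W_{n+1}=W_n\sqrt{g_{-\theta}(B,A)/g_\theta(B,A)}.
\]
Put $q=q_{b_n}\geq q_{\min}>1/2$. By Proposition~\ref{prop:entry} and \eqref{eq:Dq}, the marginal $\sum_v g_\theta(u,v)$ equals $q$ if $u=\theta$ and $1-q$ otherwise. Applying Cauchy--Schwarz to the sum over $v$,
\begin{align*}
 \E[W_{n+1}\mid\theta,\HH_n]
 &=W_n\sum_{u}\sum_{v}\sqrt{g_+(u,v)\,g_-(u,v)}\\
 &\leq W_n\sum_u\Bigl(\sum_v g_+(u,v)\Bigr)^{1/2}\Bigl(\sum_v g_-(u,v)\Bigr)^{1/2}
 =2\sqrt{q(1-q)}\,W_n\leq\lambda W_n.
\end{align*}
Next, averaging \eqref{eq:W} over the state gives
\[
 \E[W_n\mid\HH_n]=2\sqrt{\pi_n(1-\pi_n)},
\]
which lies between $2\min\{\pi_n,1-\pi_n\}$ and $1$. Therefore
\begin{equation}
 2e_n\leq\E W_n\leq\lambda^n\,\E W_0\leq\lambda^n.
 \label{eq:key}
\end{equation}

By \eqref{eq:key}, the nonnegative series $\sum_nW_n$ has finite expectation. Its terms thus tend to zero almost surely. This says that $\theta L_n\to+\infty$, which is \eqref{eq:learning}.

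The middle inequality in \eqref{eq:error} is \eqref{eq:key}. The last follows from $\lambda^2=1-4(q_{\min}-1/2)^2$ and $1-z\leq e^{-z}$. The first holds because the revised choice is Bayes optimal given $\HH_n$ and the member's signal, so it does at least as well as the best choice based on $\HH_n$ alone.
\end{proof}

\end{document}
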